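# Low-intensity columnar order for a Boolean model conditioned to cover the square lattice, for a range of grain radii

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Boolean model of disks of radius $r$ and intensity $\lambda$, conditioned to cover the unit square lattice. Cai & Kendall used a finite piece of this model to illustrate perfect simulation of correlated Poisson random variables conditioned to be positive. If $r\le 1/\sqrt2$, the infinite-volume conditional model is unique at every intensity. If $1/\sqrt2<r\le0.86$, a range containing the radius of their example, and $\lambda$ is small enough, there are at least four mutually singular versions, in which the grains line up in even or odd columns or rows. On suitable large tori the immigration-death chain and the Cai–Kendall algorithm then need time at least exponential in the side length. For $1/\sqrt2<r\le1$ we also find two-term low-intensity asymptotics for the logarithm of the covering probability and for the mean number of grains.

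## 1 Introduction

A Boolean model conditioned to cover a finite set can be sampled approximately by Markov chain Monte Carlo (McMC), and exactly by coupling from the past (CFTP) [9, 4]. Cai & Kendall [4] ran their algorithm on a square lattice of conditioning points, using disks of radius $0.76$ lattice spacings, and reported that it failed to coalesce at low intensity. In a separate experiment they saw a peak in running time near the radius at which one disk can first cover four points.

This suggests a question about the model itself. Does conditioning on covering a lattice make the grains order themselves over long distances at low intensity, and at what radius does this begin? We show that it begins exactly at the four-point radius $1/\sqrt2$.

- For $r\le1/\sqrt2$ there is one Gibbs state at every intensity (Theorem 1).
- For $1/\sqrt2<r\le0.86$ and small $\lambda$ there are at least four (Theorem 3). On suitable large tori, both the chain and the CFTP algorithm of [4] are then exponentially slow (Theorem 4).
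- For $1/\sqrt2<r\le1$, on large even tori, the mean excess of grains per conditioning point is $\frac14+c(r)\sqrt\lambda+o(\sqrt\lambda)$ as $\lambda\to0$, with $c(r)$ explicit (Theorem 2).

Above the threshold, the cheapest covers are tilings of the lattice by $2\times2$ squares. Their columns can slide, so the usual contour argument about finitely many ground states does not apply. The closest earlier work is that of Hadas & Peled [7], who proved columnar order for random *packings* of $2\times2$ squares; He [8] treats a related packing model in three dimensions. Our outline comes from [7]: a lower bound from independent columns, non-crossing seams (their "sticks"), and chessboard estimates followed by a Peierls argument.

Two ingredients are new. First, disks can cover asymmetric sets of three points, so reflection positivity is not automatic. We derive it from an inequality between three areas. Secondly, we count configurations by generating them sequentially along diagonals. This handles overlapping and partial grains, and gives the exact coefficient of $\sqrt\lambda$. For hard squares, a term of this kind appears in the formal expansions of [1, 12].

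In §2 we fix notation and treat small grains. In §3 we describe the faults of a cover, and in §4 we count them. Reflection positivity is proved in §5 and applied in §6. Simulation is discussed in §7, and §8 records what remains open.

## 2 The conditional Boolean model on a square lattice

### 2.1 Notation

Fix $0<r\le1$. Germs form a Poisson process of intensity $\lambda$ on the torus $(\mathbb R/L\mathbb Z)^2$, with $L$ even. Each germ is the centre of a disk of radius $r$, its grain. The conditioning set is $S=(\mathbb Z/L\mathbb Z)^2$, and $k=L^2$.

As in [4], $Y_A$ counts the grains covering exactly the subset $A$ of $S$, its mean is $\mu_A$, and $X_i=\sum_{A\ni i}Y_A$. Let $P_L$ be the probability that all the $X_i$ are positive. Let $\Pi_L$ be the law of the germs given this event, and $N$ their number.

The *cell* $p$ is the unit square with lower left corner $p$. Almost surely a grain covers only corners of the cell containing its germ.

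**Definition 1** *A Gibbs state is a law on locally finite germ patterns covering $\mathbb Z^2$ such that, given the germs outside any finite union of cells, those inside are Poisson of intensity $\lambda$ conditioned to complete the cover.*

For a fixed union of cells, the probability of completing the cover is bounded below. Thus the $\Pi_L$ have locally bounded densities with respect to the Poisson process. Any sequence with $L\to\infty$ therefore has a subsequence converging on all local events. The limit is a Gibbs state, invariant under all lattice symmetries.

### 2.2 Small grains

For $r\le1/\sqrt2$ a grain almost surely covers at most two points, so the model is a weighted edge cover. Decay of correlations and rapid mixing are known for such models [10, 5]. We include a short proof of uniqueness, using a recursion in the manner of [10, 11].

**Theorem 1** *If $r\le1/\sqrt2$, there is exactly one Gibbs state for every $\lambda>0$.*

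**Proof :** Let $\nu>0$ be the singleton rate $\mu_{\{i\}}$. For a finite set $U$ and arbitrary rates on singletons and lattice edges, put
$$F(U)=\mathbb P[X_j>0\text{ for all }j\in U],\qquad R_i(U)=F(U\setminus\{i\})/F(U).$$
Suppose $i\in U$ and $\mu_{\{i\}}=\nu$, and write $U'=U\setminus\{i\}$. The derivative of $\log(e^{\mu_{\{i,j\}}}F(U'))$ with respect to $\mu_{\{i,j\}}$ is $R_j(U')$. Lowering the four edge rates at $i$ to zero in turn gives
$$R_i(U)=\frac1{1-e^{-\nu-y}},\qquad y=\sum_{j\sim i}\int_0^{\mu_{\{i,j\}}}R_j(U')\,ds,$$
where the integrands are evaluated at the current rates.

Hence $0\le\log R_i\le b=-\log(1-e^{-\nu})$, and
$$\left|\frac{d\log R_i}{d\log y}\right|=\frac y{e^{\nu+y}-1}\le e^{-\nu}.$$
Suppose two systems $(U,\mu)$ agree at and incident to all points within graph distance $d$ of $i$, with singleton rates $\nu$ there. By induction on $d$, their values of $\log R_i$ differ by at most $be^{-\nu d}$.

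Now condition on the germs outside a large box, and let $U$ be the set they leave uncovered. The $j$-th order product density is $\lambda^jF(U\setminus T)/F(U)$, where $T$ is the set covered by the $j$ germs. The ratio is a product of at most $2j$ factors $R_i$, so its dependence on the outside vanishes as the box grows. All Gibbs states thus have the same product densities. These are bounded by $(\lambda e^{2b})^j$, and so determine the law. $\square$

## 3 Faults and seams

From now on $1/\sqrt2<r\le1$. Within one cell, let $a_4$, $a_3$, $a_2$ be the areas from which a grain covers, respectively, all four corners, exactly three specified corners, and exactly the two ends of a specified side. A grain cannot cover exactly two opposite corners, because the sum of squared distances to opposite corners is the same for both diagonals. Put
$$\beta=1+\frac{2a_2+4a_3}{a_4}+\frac{2a_3^2}{a_4^2},\qquad \varepsilon=(\lambda a_4)^{1/4},$$
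$$K=\lceil\varepsilon^{-1/4}\rceil,\qquad m=K^5,\qquad M=K^6 .$$

We always take $\varepsilon$ small in terms of $r$, and then $L$ large in terms of $\varepsilon$. Constants $C$ depend only on $r$. Distances are in the supremum norm, and points at distance 1 are *adjacent*.

Consider a pattern covering $S$. Let $\omega(p)$ be the number of germs in cell $p$, and set
$$D(p)=\omega(p)+\omega(p-e_1)+\omega(p-e_2)+\omega(p-e_1-e_2)-1\ \ge0,\qquad n=\sum_pD(p).$$
Then $4N=k+n$.

**Definition 2** *A point $p$ is a* fault *if $D(p)>0$. A* cluster *is a component of the set of faults under adjacency, and its* charge *is the sum of $D$ over it. A cluster is a* lone fault, *a* pair, *or* large *according as its charge is 1, 2, or more.*

If two germs lie in the same cell, all its corners are faults. If they lie in cells sharing a side, both ends of that side are faults. So a one-point cluster is surrounded by exactly two germs, in diagonally opposite cells. Consequently a pair consists of two adjacent points with $D=1$.

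A *V-slip* is a pair $\{p,p+e_1\}$ with $\omega(p-e_2)=\omega(p)=1$. Its *base* is the cell $p-e_2$. An *H-slip* is defined by exchanging the coordinates. A V-slip displaces a column of squares by one step.

**Definition 3** *A grain, or its germ, is* full *if it covers four points. A point is* regular *if exactly one grain covers it and that grain is full. A* V-cell *is a cell with four regular corners, exactly one of whose left and right neighbours contains a full germ. A* vertical seam *is a run of consecutive V-cells in a column.* H-cells *and* horizontal seams *are defined by exchanging the coordinates.*

The notions of Definition 3 depend only on the counts $Y_A$. A germ in a cell with no faulty corner must be full. Hence every irregular point is within distance 1 of a fault, and there are at most $9n$ irregular points.

**Lemma 1** *(a) No cell is both a V-cell and an H-cell.*

*(b) Suppose $(x,y-1)$ and $(x,y)$ are V-cells. Let $I$ be an interval of regular points in row $y$ containing $(x,y)$ and $(x+1,y)$. Then each point of $I$ is covered from a cell whose column has parity opposite to $x$.*

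**Proof :** For (a), full germs beside the cell and above or below it would cover one corner twice. For the same reason a V-cell contains no full germ. So in (b) the point $(x+1,y)$ is covered from column $x+1$, together with $(x+2,y)$. The remaining points of $I$ pair off in the same way, in both directions. $\square$

Let $\Gamma$ be a pair. Suppose that, after applying a lattice symmetry to the pattern,
$$(0,0)\in\Gamma,\qquad (0,1),(1,1)\notin\Gamma,\qquad \omega(-1,0)\ne\omega(1,0).$$
We then call the set of points $\{-1,0,1,2\}\times\{1,\dots,2M+4\}$ a *track* of $\Gamma$, with *origin* $(0,0)$. The pair is *free* if none of its tracks contains a fault outside $\Gamma$. Otherwise it is *tied*.

**Lemma 2** *Let $\Gamma$ be a free pair. Unless $\Gamma$ is an H-slip, a vertical seam of length $2M$ starts within distance 5 of it. Unless $\Gamma$ is a V-slip, so does a horizontal seam of length $2M$.*

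**Proof :** By symmetry we need only the first assertion. Put $u_j=\omega(1,j)-\omega(-1,j)$, so that
$$u_j+u_{j-1}=D(1,j)-D(0,j).\tag1$$

We first find a vertical track. If the points of $\Gamma$ are in different columns, take the right-hand one as origin. Then $u_0+u_{-1}=-1$. After reflecting in the horizontal axis if necessary, $u_0\neq0$.

Otherwise take $\Gamma=\{(0,-1),(0,0)\}$. As $\Gamma$ is not an H-slip, the two germs around the origin lie in diagonally opposite cells. After reflecting in the vertical axis if necessary, these are $(-1,0)$ and $(0,-1)$. The point $(1,0)$ is not a fault, so $\omega(1,0)=0$, and again $u_0\ne0$.

Since $\Gamma$ is free, (1) gives $u_j\ne0$ along the whole track. There are no faults in its rows $2,\dots,2M+4$. Therefore the cells $(0,j)$ with $3\le j\le2M+2$ are V-cells. $\square$

Call a point $p$ a *junction* if the cells $p+(-1,-1)$, $p+(1,-2)$ and $p+(-2,1)$ are all occupied. These cells all have smaller coordinate sum than $p$.

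**Lemma 3** *A lone fault $p$ with $\omega(p)=1$ is a junction. There are at most $9n$ junctions.*

**Proof :** Take $p=(0,0)$. In the first assertion, cells $(0,0)$ and $(-1,-1)$ are occupied and cell $(0,-1)$ is empty. Cells $(1,-1)$ and $(0,-2)$ are empty, since the points $(1,0)$ and $(0,-1)$ are not faults. So the point $(1,-1)$ is covered from cell $(1,-2)$. By symmetry cell $(-2,1)$ is occupied too.

Now suppose the origin is a junction with no fault within distance 1. Then cells $(0,0)$, $(0,-1)$ and $(1,-1)$ are empty, so the point $(1,0)$ is covered from cell $(1,0)$. By symmetry cell $(0,1)$ is occupied. This makes $(1,1)$ a fault, a contradiction. $\square$

## 4 Counting covers at low intensity

Let $q(\omega)$ be the probability that independent uniform germs with cell counts $\omega$ cover $S$. Then
$$P_L=e^{-\lambda k}\varepsilon^kZ(\varepsilon),\qquad Z(\varepsilon)=\sum_\omega w(\omega),\qquad w(\omega)=\frac{\varepsilon^na_4^{-N}q(\omega)}{\prod_p\omega(p)!},\tag2$$
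and $\Pi_L(\omega)=w(\omega)/Z$.

Single out any $\sigma$ slips of $\omega$. The two germs of a slip must between them cover six points. This has probability $a_4^2+2a_4(2a_3+a_2)+2a_3^2=\beta a_4^2$. A germ in a cell without faulty corners must be full, which has probability $a_4$. At most $2(n-2\sigma)$ germs remain. Hence
$$w(\omega)\le(\beta\varepsilon^2)^\sigma(\varepsilon/a_4^2)^{n-2\sigma}.\tag3$$

**Lemma 4** *Fix $B\subseteq S$, and give each cell the label V, the label H, or no label. Let $\Omega$ be the set of $\omega$ with $w(\omega)>0$ in which every free pair either meets $B$ or is a slip whose base carries the corresponding label. Put $\chi=0$ if no cell is labelled, and $\chi=1$ otherwise. Then*
$$\log\sum_{\omega\in\Omega}w(\omega)\le\left(\tfrac14\chi\beta\varepsilon^2+C\varepsilon^{2+1/400}\right)k+C\varepsilon^2|B|+6L .$$

**Proof :** We compare $w$ with the output distribution of a random construction.

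*Classifying the clusters.* Let $\omega\in\Omega$. Join two distinct pairs if one meets a track of the other. Choose a maximal matching in this graph, and call its edges *couples*. The clusters fall into four groups:

1. lone faults, large clusters and couples, of total charge $n_1$;
2. uncoupled tied pairs, $n_2$ in number;
3. uncoupled free pairs meeting $B$, $n_3$ in number;
4. the rest, which are $\sigma$ slips with correctly labelled bases.

Thus $n=n_1+2n_2+2n_3+2\sigma$. We claim that
$$n_2\le16n_1.\tag4$$
For each pair in group 2, choose a track containing faults of other clusters. Among those faults choose one, $f$, in the earliest row. By maximality of the matching, $f$ belongs to group 1.

Given $f$, there are 16 choices for the direction and lateral position of the track. Two different pairs cannot share both $f$ and this choice. If their origins were in the same row, they would be equal or adjacent. Otherwise the origin nearer to $f$ would be an earlier fault in the other pair's track. This proves (4).

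*The construction.* Put
$$t=\varepsilon^{15/16},\qquad s=\beta\varepsilon^2(1+t)^{20},\qquad C_0=4/a_4^4 .$$
An event has *odds* $z$ if its probability is $z/(1+z)$.

A *record* describes a possible large cluster, couple or pair. It lists the points $p$, the values $\omega(p)$ there, and the charge. A large cluster or couple of charge $j$ is given odds $t^j$. A pair is given odds $C_0\varepsilon^2$ if it meets $B$, and $\varepsilon^{2+1/400}$ otherwise.

There are at most $C^jk$ records of large clusters of charge $j$, since such a cluster is connected and its recorded values sum to at most $2j$. There are at most $CMk$ records of couples. As $Mt^4=O(\varepsilon^{9/4})$, the sum $\Phi$ of all the odds satisfies
$$\Phi\le C\varepsilon^{2+1/400}k+C\varepsilon^2|B|.$$

Select records independently with these odds, abandoning the construction if two overlap. Then visit the points of $\{0,\dots,L-1\}^2$ in order of increasing coordinate sum, and assign $\omega(p)$ as follows.

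- If $p$ is in a selected record, copy the recorded value.
- Otherwise, if a coordinate of $p$ is $0$, $1$ or $L-1$, choose 0 or 1 by a fair coin.
- Otherwise take the least non-negative value making $D(p)\ge0$. If $p$ is a junction, add one with odds $t$. If it is not a junction, but $p-e_2$ is an occupied cell labelled V or $p-e_1$ is an occupied cell labelled H, add one with odds $s$.

The last rule consults only values already assigned.

*The probability of producing $\omega\in\Omega$.* Select exactly the records of its large clusters, its couples, and its pairs in groups 2 and 3. All unrecorded values are at most 1, because $\omega(p)\ge2$ puts $p$ in a large cluster. So the fair coins can give the right values.

In the last rule, the least value is correct except in two cases. One is a lone fault with $\omega(p)=1$. The other is the first point of a slip in group 4. Each needs an addition of one, which is available by Lemma 3 and by the labelling respectively.

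At most $9n$ coins of odds $t$ are tossed, and at most $\chi N=\chi(k+n)/4$ of odds $s$. Since $s\le t\le1$, the probability $\rho(\omega)$ of producing $\omega$ is at least
$$e^{-\Phi}2^{-6L}\,t^{n_1}\varepsilon^{(2+1/400)n_2}(C_0\varepsilon^2)^{n_3}s^\sigma\,(1+t)^{-10n}e^{-\chi sk/4}.$$
Using (3) and $(1+t)^{10}\le2$, we obtain
$$\frac{w(\omega)}{\rho(\omega)}\le e^{\Phi+\chi sk/4}\,2^{6L}\left(2a_4^{-2}\varepsilon^{1/16}\right)^{n_1}\left(C_0\varepsilon^{-1/400}\right)^{n_2}.$$
By (4), and because $1/16>16/400$, the last two factors have product at most 1 for small $\varepsilon$. The lemma follows from $\sum\rho(\omega)\le1$. $\square$

**Theorem 2** *Let $1/\sqrt2<r\le1$. Then*
$$\frac1k\log P_L=\frac14\log(\lambda a_4)+\frac\beta4\sqrt{\lambda a_4}+o(\sqrt\lambda),\qquad \frac1k\,\mathbb E_{\Pi_L}[N]=\frac14+\frac\beta8\sqrt{\lambda a_4}+o(\sqrt\lambda).$$
*Precisely, the upper limit of each absolute error, as $L\to\infty$ through even values, is $o(\sqrt\lambda)$ as $\lambda\to0$.*

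**Proof :** By (2), the first formula amounts to
$$k^{-1}\log Z(\varepsilon)=\tfrac14\beta\varepsilon^2+o(\varepsilon^2).\tag5$$

*Lower bound.* Divide $S$ into $L/2$ vertical strips of width two. Cut each strip into rectangles of heights 2 and 3, and put one germ in each cell spanned by a rectangle. The two kinds of rectangle contribute factors $1$ and $\beta\varepsilon^2$ to $w$. By the renewal theorem the total weight for one strip is at least $c(\varepsilon)\xi^L$, where $c(\varepsilon)>0$ and $\xi^{-2}+\beta\varepsilon^2\xi^{-3}=1$. As $\log\xi=\beta\varepsilon^2/2+O(\varepsilon^4)$, this gives the lower bound in (5).

*Upper bound.* Divide the cells into $m\times m$ tiles, leaving over at most two strips of width less than $m$. For each $\omega$ with $w(\omega)>0$, fix a cover with these counts. Label all cells of a tile V if a vertical seam crosses the whole tile, and H if a horizontal seam does. By Lemma 1(a) no tile gets both labels.

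Call a tile *exceptional* if it is not labelled V, although the $K$ tiles directly above it, or the $K$ directly below it, all are. Make the same definition with H and the horizontal direction. For each of the four directions these runs of $K$ tiles are disjoint. So at most a fraction $4/K$ of the tiles are exceptional.

Let $B$ consist of the points in exceptional tiles, those within distance 6 of a tile boundary, and those within $3M$ of the leftover strips. Then $|B|\le Ck/K+CML$.

Take a free pair not meeting $B$. Each seam supplied by Lemma 2 starts in the pair's tile and crosses the next $K$ tiles. That tile is not exceptional, so it carries the label of the seam. By Lemma 2 the pair must therefore be a slip with correctly labelled base.

There are at most $6^{k/m^2}$ choices of labels and exceptional tiles, and $m^{-2}\le\varepsilon^{5/2}$. Summing Lemma 4 over them proves (5).

*The mean.* The function $k^{-1}\log Z$ is convex in $\log\varepsilon$, with derivative $\mathbb E[n]/k$. Bound this derivative by the difference quotients with steps $\pm h$, apply (5), and let $h\to0$. This gives $\mathbb E[n]/k=\beta\varepsilon^2/2+o(\varepsilon^2)$. Finally $4N=k+n$. $\square$

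The unconditional mean of $N/k$ is $\lambda$, so the second formula also gives the mean excess discussed in [4]. At $r=0.76$ one finds $\beta\sqrt{a_4}\approx4.2$.

## 5 Reflection positivity

The remaining results use the condition
$$a_2a_4\ge2a_3^2.\tag6$$
Let $\theta$ be reflection in a line midway between two rows of points, or two columns. Its two fixed lines on the torus pass through some cells, which we call *cut*.

**Lemma 5** *Assume (6). If $f$ is a bounded function of the germs in the uncut cells on one side, then $\mathbb E_{\Pi_L}[f\cdot(f\circ\theta)]\ge0$.*

**Proof :** Let $U$ be the set of points on that side left uncovered by those germs, and put $U'=U\circ\theta$. Under the Poisson law, $(f,U)$ and $(f\circ\theta,U')$ are independent and identically distributed. By inclusion-exclusion, the germs in cut cells complete the cover with probability
$$\sum_{T\subseteq U}\sum_{T'\subseteq U'}(-1)^{|T|}e^{-\lambda v(T)}\,(-1)^{|T'|}e^{-\lambda v(T')}\,e^{\lambda\kappa(T,T')}.$$
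Here $v(T)$ is the area in cut cells from which a grain hits $T$, and $\kappa(T,T')$ is the area from which it hits both $T$ and $\theta T'$.

It suffices to show that the kernel $e^{\lambda\kappa}$ is positive semidefinite. By the Schur product theorem, this follows if $\kappa$ is.

In one cut cell, a grain reaching both sides covers on each side the first corner, the second, or both. The areas of the nine possibilities form the matrix
$$G=\begin{pmatrix}a_2&0&a_3\\0&a_2&a_3\\a_3&a_3&a_4\end{pmatrix}.$$
This cell contributes $g(T)^{\mathsf T}Gg(T')$ to $\kappa$, where $g(T)$ indicates which of the three sets of corners meet $T$. Under (6) the matrix $G$ is positive semidefinite, and hence so is $\kappa$. $\square$

**Lemma 6** *Condition (6) holds for $1/\sqrt2<r\le0.86$.*

**Proof :** Every grain covers at least one point, and the mean number covered is $\pi r^2$. Thus $\pi r^2-1=4a_2+8a_3+3a_4$. With $d=2a_3+a_4$, this gives
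$$4(a_2a_4-2a_3^2)=a_4(\pi r^2-1-a_4)-2d^2 .$$
Put $h=\sqrt{r^2-1/4}-1/2$ and $x=\sqrt{2r^2-1}$. Then $0<h\le1/5$ and $x^2=2h(1+h)$.

The area $d$ is at most that of the lens between the disks about opposite corners, so
$$d\le(1+x^2)\arctan x-x\le\tfrac23x^3.$$
The region of full germs is convex. It contains the four points displaced by $h$ from the centre of the cell along the axes. Hence $2h^2\le a_4\le(\pi r^2-1)/2$.

It is therefore enough that
$$\pi\left(h^2+h+\tfrac12\right)-1-2h^2-\tfrac{32}9h(1+h)^3\ge0 .$$
All non-constant coefficients of this polynomial are negative. At $h=1/5$ its value is $0.74\pi-2.3088>0$. $\square$

A *block* is an $M\times M$ square of points, with the $(M-1)^2$ cells it spans. Let $L$ be a multiple of $2M$, and divide $S$ into a grid of blocks. Suppose an event $E$ depends on the germs of one block and is invariant under its horizontal and vertical reflections. Put
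$$\zeta(E)=\Pi_L[E\text{ occurs in every block}]^{M^2/k}.$$
Given Lemma 5, the chessboard estimate [6, 2] states that for any such events $E_1,\dots,E_j$ and distinct blocks of the grid,
$$\Pi_L[E_i\text{ occurs in the }i\text{-th block for every }i]\le\prod_{i=1}^j\zeta(E_i).\tag7$$

## 6 Columnar order in the conditional Boolean model

Give a block the coordinates $\{0,\dots,M-1\}^2$. Its *inner points* are $\{1,\dots,M-2\}^2$, and its *inner cells* are those with four inner corners.

**Definition 4** *A block is* split *if, for some $x\in[2m,M-2-2m]$, the inner cells of column $x$ form a vertical seam or those of row $x$ form a horizontal seam. It is* crowded *if it has at least $m$ irregular inner points. It is* good *if it is split and not crowded, and* bad *otherwise. The* kind *of a splitting seam is its direction, together with the parity of its column or row in the original coordinates.*

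Being split and being crowded are events to which (7) applies.

**Lemma 7** *If two good blocks, possibly equal, differ by a translation of length at most $m$, then all their splitting seams are of one kind.*

**Proof :** Because of the margin $2m$, a vertical splitting seam of one block would share a cell with a horizontal splitting seam of the other. This contradicts Lemma 1(a).

Two vertical splitting seams both pass through at least $M-2m-4\ge m$ rows of inner points of the first block. If their parities differ, Lemma 1(b) gives an irregular inner point in each of these rows, so the block is crowded. The horizontal case is the same. $\square$

Consider the overlapping blocks $Q_z=mz+\{0,\dots,M-1\}^2$, and call the site $z$ good or bad as $Q_z$ is. Put $\delta=\exp(-\varepsilon^{-1/2}/6)$.

**Lemma 8** *Assume (6). For small $\varepsilon$ and large multiples $L$ of $2M$, any $j$ given sites are all bad with $\Pi_L$-probability at most $\delta^j$.*

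**Proof :** Fix one grid of disjoint blocks. If none of them is split, every seam of length $2M$ lies within distance $2m+1$ of the block boundaries. By Lemma 2, all free pairs then meet a fixed set $B$ with $|B|\le Ck/K$. Apply Lemma 4 without labels and divide by $Z$. Since $\beta\ge1$, (5) gives
$$\zeta(\text{not split})\le\exp(-\varepsilon^2M^2/5).$$

If every block is crowded then $9n\ge mk/M^2$. By (5),
$$\mathbb E[2^n]=Z(2\varepsilon)/Z(\varepsilon)\le\exp(2\beta\varepsilon^2k).$$
Markov's inequality yields
$$\zeta(\text{crowded})\le2^{-m/9}\exp(2\beta\varepsilon^2M^2).$$

Now $\varepsilon^2M^2\sim\varepsilon^{-1}$, while $m\sim\varepsilon^{-5/4}$. So the two bounds sum to at most $\exp(-\varepsilon^2M^2/6)$.

The blocks $Q_z$ fall into $K^2$ grids, one of which contains at least $j/K^2$ of the given blocks. Apply (7), summing over the reason for which each is bad. The resulting bound is $\exp(-\varepsilon^2m^2j/6)\le\delta^j$. $\square$

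**Theorem 3** *Let $1/\sqrt2<r\le0.86$, or more generally let $r\in(1/\sqrt2,1]$ satisfy (6). For all sufficiently small $\lambda$ there is a Gibbs state $\Pi^*$ with the following properties.*

1. *It is invariant under translations by $2\mathbb Z\times\mathbb Z$.*
2. *With probability at least $1-C\lambda^{1/16}$, any given lattice point is covered by exactly one grain, which is full and has its germ in an even column of cells.*
3. *The state $\Pi^*$, its translate by $e_1$, and the reflections of these two in the diagonal are four mutually singular Gibbs states.*

**Proof :** Let $\Pi$ be a limit of the $\Pi_L$ along multiples of $2M$. It inherits the bound of Lemma 8. At most $8^j$ paths of $j$ adjacent sites start from a given site, so the usual Peierls argument applies. Almost surely the good sites have exactly one infinite nearest-neighbour component, and it contains the origin with probability $1-O(\delta)$.

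By Lemma 7 this component has a single kind. The existence of an infinite connected set of good sites of a specified kind is a tail event. We thus have four tail events which almost surely partition the space.

Reflection in the diagonal preserves the family $(Q_z)$ and exchanges vertical and horizontal kinds. To treat translation by $e_i$, consider the sites $z$ for which both $Q_z$ and $Q_z+e_i$ are good. Any $j$ sites all lack this property with probability at most $2^j\delta^{j/2}$, so such sites also percolate. By Lemma 7 the translated family of blocks gives the same kind as the original one.

Thus, up to null sets, translation by $e_1$ exchanges the two vertical events, and translation by $e_2$ preserves each of them. All four events therefore have probability $1/4$.

Conditioning on a tail event preserves Definition 1. Let $\Pi^*$ be $\Pi$ conditioned on vertical seams in odd columns. Properties 1 and 3 follow.

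Under $\Pi^*$, the block $Q_0$ is good and of this kind with probability $1-O(\delta)$. In that case Lemma 1(b) shows that, in all but $m+4$ rows, every inner point is covered as in property 2. Average over the block and use property 1. The failure probability at each point is $O(\delta+1/K)=O(\lambda^{1/16})$. $\square$

## 7 Consequences for algorithm performance

The McMC chain $\widetilde Y$ of [4] has immigration rates $\mu_A$ and unit death rate per individual, with deaths suppressed when they would uncover a point. It is reversible, and its equilibrium is the law of $(Y_A)$ under $\Pi_L$.

The CFTP algorithm is driven by unconditioned stationary immigration-death processes $Y$ and independent Poisson processes $\mathcal Z$. Let $T_c$ be its backward coalescence time. We need two features of its construction:

- it defines a stationary copy of $\widetilde Y$, determined at each time by the past of $(Y,\mathcal Z)$;
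- on $\{T_c\le t\}$, the value $\widetilde Y(0)$ is a fixed function of $(Y,\mathcal Z)$ restricted to $[-t,0]$.

The proof below uses the standard topological form of the bottleneck argument; see for example [3].

**Theorem 4** *Let $r$ be as in Theorem 3 and let $\lambda$ be sufficiently small. Put $c=1/(2m)$. For all large multiples $L$ of $2M$, the spectral gap of $\widetilde Y$ on the torus of side $L$ is at most $e^{-cL}$, and*
$$\mathbb P\left[T_c>e^{cL}\right]\ge1/4 .$$

**Proof :** The sites $z$ form a torus of side $L/m$. A *cross* is the union of two closed nearest-neighbour paths with linearly independent homology classes. A cross is connected, and any two crosses meet. If a set of sites contains no cross, its complement contains a non-contractible circuit of adjacent sites.

Let $F$ be the event that some non-contractible circuit of adjacent sites has at most $K^2$ good sites. By Lemma 8, for large $L$,
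$$\Pi_L(F)\le k\sum_{j\ge L/m}16^j\delta^{j-K^2}\le e^{-L/m}.$$

Let $E$ be the event that the good, vertically split blocks contain a cross. It depends only on the counts $Y_A$. Outside $F$ there is a good cross, and by Lemma 7 all good crosses have the same kind. Diagonal symmetry therefore gives $1/3\le\Pi_L(E)\le1/2$.

A birth affects at most $K^2$ blocks. If the unaffected good blocks contain a cross, its kind decides $E$ both before and after the birth. So a birth can change $\mathbf 1_E$ only from a state in $F$.

The total birth rate is $\lambda k$. By reversibility, the Dirichlet form of $\mathbf 1_E$ is thus at most $\lambda ke^{-L/m}$. Its variance is at least $2/9$, and the bound on the gap follows. Also, in equilibrium, $\mathbf 1_E$ changes during $[-2t,0]$ with probability at most $4t\lambda ke^{-L/m}$.

Form $Y'$ by deleting from $Y$ the individuals alive at time $-2t$. Then $Y'=Y$ on $[-t,0]$, except with probability at most $\lambda ke^{-t}$. Moreover $(Y',\mathcal Z)$ on $[-t,0]$ is independent of $\widetilde Y(-2t)$.

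Hence there is an indicator, independent of $\widetilde Y(-2t)$, which equals $\mathbf 1_E(\widetilde Y(0))$ except with probability at most $\mathbb P[T_c>t]+\lambda ke^{-t}$. By independence, it differs from $\mathbf 1_E(\widetilde Y(-2t))$ with probability at least $1/3$. Therefore
$$\mathbb P[T_c>t]\ge\tfrac13-\lambda ke^{-t}-4t\lambda ke^{-L/m}.$$
Take $t=e^{cL}$. $\square$

## 8 Conclusion

For disks conditioned to cover the square lattice, $1/\sqrt2$ is the infimum of the radii at which a phase transition occurs. Just above it, at low enough intensity, the cover chooses a direction and a parity. On the tori of Theorem 4 the chain itself is then slow, so tighter upper and lower processes for that chain cannot make CFTP efficient.

Several things are not proved here. Numerically, (6) holds up to about $r=0.94$ and fails from there to $r=1$. In that last range we have Theorem 2 but no proof of order. We have not shown that the four states are extremal, or that they exhaust the extremal periodic states, as [7] does for hard squares.

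Finally, our argument needs very small intensities. The lattice simulations of [4] have only 100 points and $\lambda\ge0.33$ in our units, so we do not claim that the transition caused the particular failures seen there. Locating the critical intensity, and comparing it with the intensity at which CFTP first becomes slow, remains open.
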